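\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\title{\bf Solving ill-conditioned linear algebraic systems with the least
worst-case condition number for a given accuracy constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\footnotesize
We study systems of linear algebraic equations (SLAEs) with an exactly known
matrix and a right-hand side known with error at most $\delta$. A.S.~Leonov
proposed a scheme for them and proved that it converges and asymptotically
lowers the condition number as $\delta\to0$. We construct methods with sharp
estimates that hold for every matrix and every $\delta>0$. Given $c\ge2$, and
no information about the solution, their error is at most $c$ times the minimax
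error on every ellipsoid with axes along the right singular vectors. Their
worst-case condition number on each such ellipsoid is found explicitly. It is
the least possible among methods that have accuracy constant $c$ on all power
source sets and do not decrease the norm of the matrix. Constants $c<2$ are
unattainable. For $c=2$, one of our methods also has, on each such ellipsoid,
the least worst-case error possible for a method with a finite accuracy
constant.
\end{quote}

\section{Introduction}
A standard way to solve an ill-conditioned or degenerate SLAE $Az=u$ with a
perturbed right-hand side $u_\delta$ is to replace $A$ by another matrix $B$
and to take $z_\delta=B^+u_\delta$. One wants both a small error and a small
spectral condition number $\nu(B)$. Leonov \cite{leonov} made the second goal
explicit. His Theorems 2 and 3 state that, for a fixed matrix and
$\delta\to0$, his approximations converge and $\nu(B)<\nu(A)$. They contain no
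error estimate, and the relative gain in conditioning tends to zero. They do
not cover the case where $\delta$ is large compared with the small singular
values, nor do they say how much gain is possible.

We determine the best possible gain and attain it. Let $\rho_k$ be the positive
singular values of $A$, with $\rho_1$ the largest, and let $c\ge2$. We construct
two methods that use only $A,u_\delta,\delta,c$. On every ellipsoid with
semiaxes $\varphi_k$ along the right singular vectors, their error is at most
$c$ times the minimax error, and their worst-case condition number equals
\begin{equation}\label{star}
\nu_*=\max\{1,\rho_1N_*\},\qquad
N_*=\max_k\frac{\bigl(\rho_k\varphi_k-(c-2)\delta\bigr)_+}
{\rho_k(\rho_k\varphi_k+\delta)} .
\end{equation}
No method with accuracy constant $c$ (defined in Sect.~2) whose nonzero matrices
satisfy $\|B\|\ge\|A\|$ has a smaller worst-case condition number. For $c=2$, the
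second method gives, on all source sets $\bar z=(A^TA)^{p/2}y$, $\|y\|\le E$, with
$p,E>0$ at once,
\begin{equation}\label{holder}
\|z_\delta-\bar z\|\le E^{\frac1{p+1}}(2\delta)^{\frac p{p+1}},\qquad
\nu(B)\le\max\Bigl\{1,\ \frac{p^{p/(p+1)}}{p+1}\,\rho_1
\Bigl(\frac E\delta\Bigr)^{\frac1{p+1}}\Bigr\}.
\end{equation}
For $c=2$ our condition number also never exceeds that of the main method of
\cite{leonov} on the same data. In contrast, the worst-case condition number of
that method is at least $\frac23\nu(A)$ for every nonzero solution and every
$\delta>0$.

Sect.~2 fixes the terminology and reviews earlier work. Sect.~3 contains two
lemmas. The scheme is described and justified in Sect.~4. Lower bounds and the
comparison with \cite{leonov} are given in Sect.~5, and a model problem with
conclusions in Sect.~6.

\section{On known methods and the criteria for comparing them}
Vector norms are Euclidean, matrix norms are spectral, and $x_+=\max\{x,0\}$. We
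put $\nu(B)=\|B\|\,\|B^+\|$ for $B\ne0$ and $\nu(0)=1$. Fix $\delta>0$ and a real
matrix with the singular value decomposition (SVD)
\[
A=\sum_{k=1}^r\rho_kU_kV_k^T,\qquad \rho_1\ge\dots\ge\rho_r>0,\qquad
q_k=1/\rho_k .
\]
We seek the normal pseudosolution $\bar z=A^+\bar u$, which lies in
$Z=\mathrm{span}\{V_1,\dots,V_r\}$, from $u_\delta$ with
$\|u_\delta-\bar u\|\le\delta$. For $z\in Z$ write $z_k=V_k^Tz$. Set
\[
v_k=U_k^Tu_\delta,\qquad w_k=U_k^T\bar u=\rho_k\bar z_k,\qquad k=1,\dots,r .
\]
Our upper bounds use only $\|v-w\|\le\delta$, so they cover incompatible systems.
In worst-case statements, $u_\delta$ runs over the data \emph{admissible} for
$\bar z$, that is, those with $\|u_\delta-A\bar z\|\le\delta$.

A \emph{method} is any map $u_\delta\mapsto z_\delta$. A \emph{matrix method}
chooses a matrix $B$, depending on the data in any way, and returns
$B^+u_\delta$. Matrices of the form $\sum b_kU_kV_k^T$ are called
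\emph{diagonal}.

For $\bar z\in Z$ let $\Pi(\bar z)=\{e\in Z:|e_k|\le|\bar z_k|\text{ for all }k\}$. A
nonempty bounded set $M\subset Z$ is \emph{solid} if $\Pi(\bar z)\subset M$ for all
$\bar z\in M$ (cf.\ \cite{dlm}). Examples are the ellipsoids
$M_\varphi=\{z\in Z:\sum z_k^2/\varphi_k^2\le1\}$ with $\varphi_k>0$, and among them the
source sets $M_{p,E}$, for which $\varphi_k=E\rho_k^p$. Define
\[
\omega(\varepsilon,M)=\sup\{\|e\|:e\in M,\ \|Ae\|\le\varepsilon\},\qquad
\omega_{\bar z}(\varepsilon)=\omega(\varepsilon,\Pi(\bar z)).
\]
For solid $M$ and $\theta\ge1$, scaling gives
$\omega(\theta\varepsilon,M)\le\theta\,\omega(\varepsilon,M)$. H\"older's inequality gives
$\omega(\varepsilon,M_{p,E})\le E^{1/(p+1)}\varepsilon^{p/(p+1)}$.

Let $\Delta(M)$ be the supremum of $\|z_\delta-\bar z\|$ over $\bar z\in M$ and admissible
data. Every method has $\Delta(M)\ge\omega(\delta,M)$ on a solid set, because the data
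$u_\delta=0$ are admissible for both $\pm e$ when $\|Ae\|\le\delta$. We say that a method
has \emph{accuracy constant} $c$ if
\begin{equation}\label{acc}
\Delta(M_{p,E})\le c\,E^{\frac1{p+1}}\delta^{\frac p{p+1}}
\quad\text{for all }p,E>0 .
\end{equation}

When the ellipsoid is known, methods with exactly minimax error are classical
\cite{mm,vain87,taut}. The balance between the accuracy and the norm of a linear
method on a known class is Stechkin's problem \cite{stech}. When the class is
unknown, one uses an a posteriori rule. Tikhonov regularization with the
discrepancy principle satisfies the first bound in \eqref{holder} for $p\le1$,
but saturates at $p=1$; see \cite{vain82,nst,ehn}. Other combinations of methods
and rules, in particular Lepskii's balancing principle \cite{lep,mathe}, avoid
saturation and are optimal up to constant factors \cite{rh}.

The scheme of \cite{leonov} uses diagonal matrices
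$\tilde A_h=\sum\rho_kx_k(h)U_kV_k^T$. Its parameter $h=h(\delta)>0$ satisfies
\begin{equation}\label{disc}
\|A\tilde A^+u_\delta-u_\delta\|^2\le\tau^2\delta^2+\mu_\delta^2,\qquad
\mu_\delta=\|AA^+u_\delta-u_\delta\|,
\end{equation}
with $\tilde A=\tilde A_h$ and $\tau=1$. In its main instance, the minimal
pseudoinverse matrix method with condition number improvement (MPMI), one has
$x_k(h)\in(1,\frac32]$ for $0<h\le h_k=\frac{27}{16}\rho_k^4$ and $x_k(h)=0$ for $h>h_k$.
Other modifications of the singular values aimed at conditioning are studied in
\cite{fr,nr14,nr16}.

Several of our tools are borrowed. Raising small singular values to a common
level occurs in \cite{taut,nr14}. The branch $NK/q_k$ in \eqref{g} below is the
filter of \cite{fr}. Our choice of $N$ is a balancing principle, with threshold
as low as $\delta$ in place of the customary $4\delta$ \cite{mathe}.
Lemma~\ref{l2} uses the multiplier technique of \cite{mm}. To our knowledge, the
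new results are the sharp bounds for all solid sets simultaneously and the
exact value \eqref{star} of the best condition number.

\section{Auxiliary statements}
For $L\ge0$ put $T(L)=\sum_k(q_k^2-L^2)_+w_k^2$. This function is non-increasing.

\begin{lemma}\label{l1}
For $\varepsilon>0$ we have
$\omega_{\bar z}^2(\varepsilon)=\min_{L\ge0}\{T(L)+L^2\varepsilon^2\}$.
\end{lemma}
Proof. If $e\in\Pi(\bar z)$, then
$\|e\|^2-L^2\|Ae\|^2=\sum(1-L^2\rho_k^2)e_k^2\le T(L)$. This gives the upper bound. If
$\|w\|\le\varepsilon$, equality holds with $e=\bar z$ and $L=0$. Otherwise choose $j$ with
$\sum_{k>j}w_k^2\le\varepsilon^2<\sum_{k\ge j}w_k^2$. Take $e_k=0$ for $k<j$ and $e_k=\bar z_k$ for
$k>j$, and choose $e_j$ so that $\|Ae\|=\varepsilon$. Then $e\in\Pi(\bar z)$ and
$\|e\|^2=T(q_j)+q_j^2\varepsilon^2$. $\square$

\begin{lemma}\label{l2}
Let $L\ge0$, $P>L^2$ and $\eta\ge0$. For $q>0$ and real $g$, put $l=\min\{q,L\}$ and
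\[
G(q,g)=\frac{(P-qg)^2}{d}-P+g^2,\qquad d=P-l^2+\eta(q^2-l^2).
\]
Then for any real $g_k$ the vector $z=\sum g_kv_kV_k$ satisfies
\begin{equation}\label{cert}
\|z-\bar z\|^2\le(1+\eta)T(L)+P\delta^2+\sum_kG(q_k,g_k)v_k^2 .
\end{equation}
Moreover,
\begin{equation}\label{head}
G(q,g)=\frac{P(q-g)^2}{P-q^2}\qquad\text{for }q\le L .
\end{equation}
\end{lemma}
Proof. We have $d>0$ and $q^2-l^2=(q^2-L^2)_+$. Dropping the index $k$,
\begin{multline*}
(qw-gv)^2-(1+\eta)(q^2-l^2)w^2-P(w-v)^2\\
=-dw^2+2(P-qg)wv+(g^2-P)v^2\le G(q,g)v^2 .
\end{multline*}
Summation over $k$ gives \eqref{cert}. Formula \eqref{head} follows from the identity
$(P-qg)^2-(P-g^2)(P-q^2)=P(q-g)^2$. $\square$

\section{The solution scheme and its justification}
Fix $c\ge2$ and put $\tau=c-1\ge1$. For $N\ge0$ and $L>0$ define
\[
\beta_L(N)=\frac1L\Bigl(\sum_k(\min\{q_k,L\}-N)_+^2v_k^2\Bigr)^{1/2},\qquad
\beta(N)=\max_{1\le j\le r}\beta_{q_j}(N).
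\]
For $L\ge N$, the number $L\beta_L(N)$ is the distance between the approximate
solutions obtained by raising the small singular values to $1/L$ and to $1/N$.

\medskip\noindent\textbf{Scheme.} If $\|v\|\le\tau\delta$, set $N=0$, $B_1=B_2=0$ and
$z^{(1)}=z^{(2)}=0$. Otherwise proceed as follows.

1) Find $N>0$ from the equation $\beta(N)=\tau\delta$.

2) \emph{First method.} Put
\[
B_1=\sum_k\max\{\rho_k,1/N\}\,U_kV_k^T,\qquad z^{(1)}=B_1^+u_\delta .
\]

3) \emph{Second method.} For $K\ge N$ put
\begin{equation}\label{g}
g_k=\min\Bigl\{q_k,\ N,\ \frac{NK}{q_k}\Bigr\},\qquad
H_k=\frac{(q_k-g_k)^2}{\max\{q_k,K\}^2},\qquad \gamma^2(K)=\sum_kH_kv_k^2 .
\end{equation}
Find $K$ from the equation $\gamma(K)=\tau\delta$, and put $z^{(2)}=\sum_kg_kv_kV_k$. Let
$J=\{k:q_k>N\}$ and $y=\sum_{k\in J}g_kv_kV_k$. Choose a unit vector
$a\in\mathrm{span}\{U_k:k\in J\}$ with $a^Tu_\delta=\|y\|/N$, and put
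\[
B_2=\sum_{k\notin J}\rho_kU_kV_k^T+\frac{a\,y^T}{N\|y\|}.
\]

Thus $B_1$ is diagonal, while $B_2$ is a truncated SVD plus one term of rank one.
The diagonal matrix with entries $1/g_k$ also produces $z^{(2)}$, but its norm
may be very large. This is the reason for using $B_2$.

\begin{theorem}\label{t1}
1) For all $L>0$ and $N'\ge0$,
\begin{equation}\label{beta}
\beta_L(N')\le\beta(N')\le\Bigl(\sum_k(1-N'\rho_k)_+^2v_k^2\Bigr)^{1/2}.
\end{equation}
2) The number $N$ is well defined and is the least $N'\ge0$ with $\beta(N')\le\tau\delta$.

\noindent 3) If $\|v\|>\tau\delta$, then $K$ exists, is unique and exceeds $N$. The vector
$a$ exists, $B_2^+u_\delta=z^{(2)}$, and for $i=1,2$
\[
\|B_i^+\|=N,\qquad \|B_i\|=\max\{\rho_1,1/N\},\qquad \|B_i-A\|\le2/N .
\]
In all cases $\nu(B_1)=\nu(B_2)=\max\{1,\rho_1N\}$.
\end{theorem}
Proof. 1) With $t=1/L$, the multiplier of $v_k$ in $\beta_L(N')$ is
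$(\min\{q_kt,1\}-N't)_+$. It is at most $(1-N'\rho_k)_+$, which gives the second
inequality. As a function of $t$, it vanishes at $0$, is nonnegative and convex
between consecutive points of $0,\rho_r,\dots,\rho_1$, and is non-increasing for
$t\ge\rho_1$. The same is therefore true of $\beta_{1/t}(N')$, so its maximum is
attained at some $t=\rho_j$.

2) The function $\beta$ is continuous and non-increasing, and it decreases strictly
while it is positive. Also $\beta(0)=\|v\|$ and $\beta(q_r)=0$.

3) Since $\beta(N)>0$, some $v_k$ with $k\in J$ is nonzero. Hence $y\ne0$. For $k\notin J$
we have $g_k=q_k$ and $H_k=0$. For $k\in J$, the quantity $\sqrt{H_k}$ equals
$1-NK/q_k^2$ if $K\le q_k$, and $(q_k-N)/K$ if $K\ge q_k$. So $\gamma$ is continuous and
decreases strictly to zero. Since $1-N^2\rho_k^2>1-N\rho_k$ for $k\in J$, \eqref{beta}
gives $\gamma(N)>\tau\delta$. This proves the claims about $K$.

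We have $\|y\|/N\le(\sum_{k\in J}v_k^2)^{1/2}$, so $a$ exists if $|J|\ge2$. If $J=\{r\}$,
then $\gamma(q_r)=(1-N\rho_r)|v_r|=\beta(N)$. Hence $K=q_r$ and $g_r=N$, and
$a=\mathrm{sign}(v_r)U_r$ is suitable. The formulas defining $B_1$ and $B_2$ are
SVDs, and the remaining claims can be read off from them. $\square$

We now estimate the error.

\begin{theorem}\label{t2}
For every $A\neq0$, $\delta>0$, $c\ge2$ and all data with $\|v-w\|\le\delta$,
\[
\|z^{(1)}-\bar z\|\le\frac c\tau\,\omega_{\bar z}(\tau\delta),\qquad
\|z^{(2)}-\bar z\|\le\omega_{\bar z}(c\delta).
\]
Consequently, both methods have $\Delta(M)\le c\,\omega(\delta,M)$ on every solid set $M$, and
both have accuracy constant $c$. The second has $\Delta(M)\le\omega(c\delta,M)$.
\end{theorem}
In particular both errors are at most $c\delta/\rho_r$, so the methods converge as
$\delta\to0$.

\medskip\noindent
Proof. If $N=0$, then $\|A\bar z\|\le c\delta$, and the error is
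$\|\bar z\|=\omega_{\bar z}(c\delta)\le(c/\tau)\omega_{\bar z}(\tau\delta)$. Let $N>0$. Replacing $A,\bar z$ by
$NA,\bar z/N$ leaves $v,w,\delta$ unchanged, and divides $q_k,g_k,N,K$, the errors
and $\omega_{\bar z}$ by the original $N$. So we may assume $N=1$, and then $K>1$. Put
$D(q)=(\min\{q,L\}-1)_+^2$. By \eqref{beta},
\begin{equation}\label{D}
\sum_kD(q_k)v_k^2\le\tau^2L^2\delta^2\qquad\text{for every }L>0 .
\end{equation}

\emph{First method.} Here the multiplier is $g=\min\{q,1\}$. By Lemma~\ref{l1} it
suffices to prove, for all $L\ge0$,
\begin{equation}\label{goal1}
\|z^{(1)}-\bar z\|^2\le(c/\tau)^2\,T(L)+c^2L^2\delta^2 .
\end{equation}
Let $L\le1$ and $b^2=\sum(q_k-1)_+^2w_k^2$. Then $b^2\le T(1)\le T(L)$ and
$\|z^{(1)}-\bar z\|\le b+\delta$. The maximum defining $\beta(1)$ is attained at some
$q_j>1$, so $\tau\delta q_j\le b+(q_j-1)\delta$ by the triangle inequality. Hence
$b\ge((\tau-1)q_j+1)\delta\ge\tau\delta$. The error is thus at most $(1+1/\tau)b=(c/\tau)b$,
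which gives \eqref{goal1}.

Let $L\ge1$. Apply Lemma~\ref{l2} with $P=cL^2$ and $\eta=1/\tau$. We claim that
$G\le(c/\tau)D$. For $q\le L$ this follows from \eqref{head}, since
$P/(P-L^2)=c/\tau$. For $q>L$ we have $g=1$ and $d\ge\max\{\tau L^2,q^2/\tau\}$. Therefore
$(P-q)^2/d\le(cL-1)^2/\tau$ if $q\le P$, and $(P-q)^2/d\le\tau\le(cL-1)^2/\tau$ if $q>P$.
In both cases
\[
G\le\frac{(cL-1)^2}{\tau}-cL^2+1=\frac c\tau(L-1)^2=\frac c\tau D .
\]
Now \eqref{cert} and \eqref{D} bound the squared error by
$(c/\tau)T(L)+cL^2\delta^2+c\tau L^2\delta^2$. This implies \eqref{goal1}.

\emph{Second method.} We must prove, for all $L\ge0$,
\begin{equation}\label{goal2}
\|z^{(2)}-\bar z\|^2\le T(L)+c^2L^2\delta^2 .
\end{equation}
We use Lemma~\ref{l2} with $\eta=0$, together with $\sum H_kv_k^2=\tau^2\delta^2$. Regard
$g,H,G$ as continuous functions of $q>0$. Then
\[
\begin{array}{lll}
g=q,&H=0&\text{for }q\le1,\\
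g=1,&H=(q-1)^2/K^2&\text{for }1\le q\le K,\\
g=K/q,\quad&H=(1-K/q^2)^2\quad&\text{for }q\ge K .
\end{array}
\]
If $P=K$ and $q\ge K$, then
\begin{equation}\label{tail}
G=-K(1-K/q^2)\le-KH .
\end{equation}

A) $L\le1$. Apply the lemma with $1$ in place of $L$ and with $P=K$. The function
$G+KH$ vanishes for $q\le1$ by \eqref{head}, and is nonpositive for $q\ge K$ by
\eqref{tail}. It is convex on $[1,K]$, so it is nonpositive there too. Hence the
squared error is at most $T(1)+K\delta^2-K\tau^2\delta^2\le T(L)$.

B) $1\le L\le K$. Take $P=\max\{K,cL^2\}$ and put $\alpha=(P-cL^2)/\tau^2$, so that
$0\le\alpha\le K$. We claim that
\begin{equation}\label{claim}
G+\alpha H\le(c/\tau)D\qquad\text{for all }q>0 .
\end{equation}
For $q\le L$ we have $H=D/K^2$ and, by \eqref{head}, $G\le DP/(P-L^2)$. So
\eqref{claim} follows from
\[
\frac c\tau-\frac P{P-L^2}=\frac{\alpha\tau}{P-L^2}\ge\frac{\alpha}{K^2}.
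\]
The last inequality holds because $\alpha>0$ forces $P=K$.

For $q\ge K$ and $P=K$, \eqref{claim} follows from \eqref{tail}. For $q\ge K$ and
$P=cL^2>K$, we have $\alpha=0$, $qg=K\in[L,P]$ and $g\le1$. Hence
\[
G\le\frac{(P-L)^2}{P-L^2}-P+1=\frac c\tau(L-1)^2=\frac c\tau D .
\]
On $[L,K]$ the left side of \eqref{claim} is convex and the right side is
constant, so \eqref{claim} follows from its validity at the endpoints.

By \eqref{cert}, \eqref{D} and \eqref{claim}, the squared error is at most
\[
T(L)+P\delta^2+c\tau L^2\delta^2-(P-cL^2)\delta^2=T(L)+c^2L^2\delta^2 .
\]

C) $L\ge K$. Take $P=cL^2$. For $q\le L$, \eqref{head} gives
$G\le(c/\tau)(q-g)^2\le(c/\tau)L^2H$. For $q\ge L$ the product $qg=K$ is constant, so $G$
decreases in $q$, while $H$ increases. Thus $G\le(c/\tau)L^2H$ for all $q$, and
\eqref{cert} bounds the squared error by $T(L)+cL^2\delta^2+c\tau L^2\delta^2$. This
proves \eqref{goal2}.

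The statements about solid sets follow from $\Pi(\bar z)\subset M$ and the scaling
inequality for $\omega$. $\square$

Next we estimate the condition number $\nu(B_i)=\max\{1,\rho_1N\}$.

\begin{theorem}\label{t3}
Let $c\ge2$ and $\|v-w\|\le\delta$.

\noindent 1) We have $N\le N'$ for every $N'>0$ such that
\[
\sum_k\psi^2(q_k)w_k^2\le\delta^2,\qquad\text{where }
\psi(q)=\frac{(q-N')_+}{(\tau-1)q+N'} .
\]
2) If $\bar z\in M_\varphi$, then $N\le N_*$ and $\nu(B_i)\le\nu_*$, with $N_*,\nu_*$ from
\eqref{star}.

\noindent 3) Every diagonal matrix $\tilde A$ satisfying \eqref{disc} has
$\|\tilde A^+\|\ge N$. If also $\|\tilde A\|\ge\rho_1$, then $\nu(B_i)\le\nu(\tilde A)$.

\noindent 4) If $\|v\|>\tau\delta$, then $\nu(B_i)\le\max\{1,\ \nu(A)(1-\tau\delta/\|v\|)\}$.
\end{theorem}
Proof. 1) If $L\le N'$, then $\beta_L(N')=0$. Let $L>N'$. Since $\psi$ is non-decreasing,
\[
(\min\{q_k,L\}-N')_+\le\psi(q_k)\bigl((\tau-1)L+N'\bigr).
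\]
The left side is also at most $L-N'$. Writing $v=w+(v-w)$, we get
\[
L\beta_L(N')\le\bigl((\tau-1)L+N'\bigr)\delta+(L-N')\delta=\tau L\delta .
\]
Thus $\beta(N')\le\tau\delta$, and so $N\le N'$.

2) For $N'>N_*$ we have $\psi(q_k)\rho_k\varphi_k\le\delta$ for all $k$. Hence the condition
of part 1) holds on $M_\varphi$. Let $N'\downarrow N_*$.

3) Write $\tilde A^+=\sum\tilde g_kV_kU_k^T$ and $N'=\max|\tilde g_k|$. Condition
\eqref{disc} says that $\sum(1-\rho_k\tilde g_k)^2v_k^2\le\tau^2\delta^2$. Since
$|1-\rho_k\tilde g_k|\ge(1-N'\rho_k)_+$, \eqref{beta} gives $\beta(N')\le\tau\delta$.

4) By \eqref{beta}, $\beta(N')\le\tau\delta$ for $N'=q_r(1-\tau\delta/\|v\|)$. $\square$

For $c=2$ and $\varphi_k=E\rho_k^p$, the function $E\rho^p/(E\rho^{p+1}+\delta)$ is largest
when $E\rho^{p+1}=p\delta$. Together with Theorem~\ref{t2}, this proves \eqref{holder}.

\section{Unimprovability of the estimates and comparison with other methods}

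\begin{theorem}\label{t4}
Fix any $A\ne0$ and $\delta>0$. Let a method have accuracy constant $c<\infty$. Then:

\noindent 1) $c\ge2$, and $\Delta(M)\ge\omega(2\delta,M)$ for every solid set $M$.

\noindent 2) If it is a matrix method, then for every ellipsoid $M_\varphi$ there are
$\bar z\in M_\varphi$ and admissible data for which $\|B^+\|\ge N_*$. If, in addition, its
nonzero matrices satisfy $\|B\|\ge\rho_1$, then $\nu(B)\ge\nu_*$ for these data.
\end{theorem}
Proof. Data with $\|u_\delta\|\le\delta$ are admissible for $\bar z=0$. Letting $E\to0$ in
\eqref{acc}, we see that the method returns $0$ on them. If $\bar z\in M$ and
$\|A\bar z\|\le2\delta$, then $u_\delta=A\bar z/2$ is admissible for $\bar z$, and the error is
$\|\bar z\|$. Hence $\Delta(M)\ge\omega(2\delta,M)$.

Now let $u_\delta=xU_k$ with $x>0$. These data are admissible for
$z'=(x+\delta)q_kV_k$. This vector lies in $M_{p,E}$ with $E=(x+\delta)q_k^{p+1}$, for every
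$p>0$. Letting $p\to\infty$ in \eqref{acc} gives $\|z_\delta-z'\|\le cq_k\delta$. Therefore
\begin{equation}\label{low}
\|z_\delta\|\ge\bigl(x-(c-1)\delta\bigr)q_k .
\end{equation}
For $x=\delta$ the left side is zero, so $c\ge2$. For $x=\rho_k\varphi_k+\delta$ the data are
also admissible for $\varphi_kV_k\in M_\varphi$. Since $\|B^+\|\ge\|z_\delta\|/x$, choosing the
best $k$ in \eqref{low} gives $\|B^+\|\ge N_*$. The claim about $\nu(B)$ follows.
$\square$

Theorems \ref{t1}--\ref{t4} combine into our main conclusion.

\begin{corollary}\label{c1}
Let $c\ge2$. Consider the matrix methods with accuracy constant $c$ whose nonzero
matrices satisfy $\|B\|\ge\|A\|$. Their least worst-case condition number on
$M_\varphi$ equals $\nu_*$. Each of the two methods of Sect.~4 attains it on all
ellipsoids $M_\varphi$ at once. For $c=2$ the second method also has
$\Delta(M)=\omega(2\delta,M)$ on every solid set, which is the least value among all
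methods with a finite accuracy constant.
\end{corollary}

\begin{remark}
A normalization such as $\|B\|\ge\|A\|$ is needed. For $z\neq0$ and $u_\delta\ne0$, the
matrix $B=u_\delta z^T/\|z\|^2$ has $B^+u_\delta=z$ and $\nu(B)=1$. The nonzero matrices of
MPMI, of the truncated SVD (TSVD) and of Tikhonov regularization satisfy the
normalization. The lower bound for $\|B^+\|$ does not need it.
\end{remark}

Up to an absolute factor, the number $N$ is also optimal for each individual
solution, in the following sense.

\begin{theorem}\label{t5}
Let $c=2$. Suppose that a method $z_\delta=\sum\tilde g_kv_kV_k$, with $\tilde g_k$
depending on the data in any way, satisfies $\|z_\delta-\bar z\|\le\omega_{\bar z}(2\delta)$ for
all solutions and admissible data. Then for every $\bar z\in Z$,
\[
\sup N\le8\sup\max_k|\tilde g_k| ,
\]
where both suprema are over the data admissible for this $\bar z$.
\end{theorem}
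Proof. For $\bar z=0$ we have $N=0$. Let $\bar z\ne0$, and put
\[
\sigma^2(x)=\sum_{q_k\ge x}w_k^2,\qquad
\Theta=\max_{x>0}\,x\min\{1,\sigma(x)/\delta\}>0 .
\]
The maximum is attained at one of the $q_j$. For $x>\Theta$ we have
$\sigma(x)\le\Theta\delta/x$.

We first show that $N\le N':=\frac85\Theta$. Let $L=N'+s$ with $s>0$, and put
$f_k=(\min\{q_k,L\}-N')_+\le s$. For $n=2,4$,
\[
\sum_kf_k^nw_k^2=\int_{N'}^Ln(x-N')^{n-1}\sigma^2(x)\,dx
\le\Theta^2\delta^2\int_{N'}^L\frac{n(x-N')^{n-1}}{x^2}\,dx .
\]
The last integrand is at most $1/(2N')$ for $n=2$, and at most $4(x-N')$ for $n=4$.
Expanding $v=w+(v-w)$ and using the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\sum f_k^2v_k^2
&\le s^2\delta^2+2\delta\Bigl(\sum f_k^4w_k^2\Bigr)^{1/2}+\sum f_k^2w_k^2\\
&\le\delta^2\Bigl(s^2+s\Theta\bigl(2\sqrt2+\tfrac5{16}\bigr)\Bigr)
\le\delta^2(s^2+2sN')\le\delta^2L^2 .
\end{align*}
Thus $\beta(N')\le\delta$ for all admissible data.

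Now let $L$ be a point where the maximum $\Theta$ is attained. Put $\sigma=\sigma(L)$ and
$I=\{k:q_k\ge L\}$. For $x>L\ge\Theta$ we have $\sigma(x)\le\Theta\delta/x\le L\sigma/x$. Hence
\[
\sum_{k\in I}q_kw_k^2=L\sigma^2+\int_L^\infty\sigma^2(x)\,dx\le2L\sigma^2 .
\]
Put $v_k=(1+\delta/\sigma)w_k$ and $w_k'=(1+2\delta/\sigma)w_k$ for $k\in I$, and $v_k=w_k'=w_k$
otherwise. The data $\sum v_kU_k$ are admissible both for $\bar z$ and for
$z'=\sum q_kw_k'V_k$. The assumed error bound for $z'$ and Lemma~\ref{l1} give
\[
\sum_{k\in I}(q_kw_k'-\tilde g_kv_k)^2
\le\sum_{k\in I}(q_k^2-L^2)w_k'^2+4L^2\delta^2 .
\]
With $g^*=\max|\tilde g_k|$, it follows that
\[
L^2\sigma(\sigma+4\delta)\le2g^*\sum_{k\in I}q_kw_k'v_k\le4Lg^*(\sigma+\delta)(\sigma+2\delta).
\]
For $t>0$ one has $t(t+4)\ge\frac56\min\{1,t\}(t+1)(t+2)$. Taking $t=\sigma/\delta$ gives
$g^*\ge\frac5{24}\Theta$. Finally, $\frac85\cdot\frac{24}5<8$. $\square$

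\medskip
\textbf{Comparison on the same data.} Let $c=2$ and $\|v\|>\delta$. By
Theorem~\ref{t3}, $\nu(B_i)$ does not exceed the condition number produced by
MPMI, or by any other method of the scheme in \cite{leonov} with
$x_1(h(\delta))\ge1$. The same holds for TSVD and for Tikhonov regularization (the
diagonal matrix with entries $\rho_k+\alpha/\rho_k$), when their parameters satisfy
\eqref{disc} with $\tau=1$.

\textbf{Comparison in the worst case.} The difference from MPMI can be
arbitrarily large.

\begin{theorem}\label{t6}
For every $\bar z\in Z\setminus\{0\}$ and every $\delta>0$ there are admissible data for which
MPMI has
\[
\nu(\tilde A_{h(\delta)})\ge\tfrac23\,\nu(A),\qquad
\|z_\delta-\bar z\|\ge\frac{2\delta-\rho_r|\bar z_r|}{3\rho_r}.
\]
\end{theorem}
Proof. Take $u_\delta=A\bar z\pm\delta U_r$, with the sign chosen so that
$|v_r|=|w_r|+\delta$. Then $\|v\|>\delta$ and $\mu_\delta=0$. Suppose that $h(\delta)>h_r$. Then the
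$r$-th component of the residual has modulus $|w_r|+\delta$. Also, every component
with $k<r$ and $w_k\ne0$ is nonzero, because $x_k(h(\delta))\ne1$. Since $w\ne0$, this
contradicts \eqref{disc}. Hence $h(\delta)\le h_r$, and all $x_k(h(\delta))$ lie in
$(1,\frac32]$. This gives the first bound. The $r$-th component of the error has
modulus at least $(\frac23|v_r|-|w_r|)/\rho_r$, which gives the second. $\square$

Thus, for fixed $p,E,\delta,\rho_1$, the worst-case error and condition number of MPMI on
$M_{p,E}$ tend to infinity as $\rho_r\to0$. The bounds \eqref{holder} do not depend on
$\rho_r$ or on the dimension.

\section{A model problem and conclusions}
Let $\rho_k=10^{1-k}$ for $k=1,\dots,20$, so that $\nu(A)=10^{19}$. Let $\bar z\in M_{1,1}$.
Table~1 lists worst-case quantities. They are evaluated from \eqref{star},
Theorem~\ref{t2} and Theorem~\ref{t6} (with $\bar z=V_1$), and are not the result of
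simulation. The MPMI rows refer to the unfavorable noise of Theorem~\ref{t6},
whereas the experiments in \cite{leonov} use random noise.

\begin{center}
Table 1. Worst-case errors and condition numbers on $M_{1,1}$\\[1mm]
\begin{tabular}{|l|c|c|c|}\hline
$\delta$&$10^{-2}$&$10^{-4}$&$10^{-6}$\\\hline
error of $z^{(2)}$, $c=2$, at most&0.142&0.0142&0.00142\\
$\nu_*$, $c=2$&5&50&500\\\hline
error of $z^{(2)}$, $c=3$, at most&0.174&0.0174&0.00174\\
$\nu_*$, $c=3$ (rounded)&1&9.8&98\\\hline
error of MPMI, at least&$6\cdot10^{16}$&$6\cdot10^{14}$&$6\cdot10^{12}$\\
$\nu$ of MPMI, at least&$6\cdot10^{18}$&$6\cdot10^{18}$&$6\cdot10^{18}$\\\hline
\end{tabular}
\end{center}

Formula \eqref{star} shows how much conditioning can be gained by accepting a
larger accuracy constant. It also shows that $\nu_*\to\nu(A)$ as $\delta\to0$ for a fixed
matrix and ellipsoid. So the vanishing gain in \cite{leonov} is unavoidable in
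that limit for the methods of Corollary~\ref{c1}, while at a fixed noise level the
gain can be arbitrarily large.

As in \cite{leonov}, we have assumed that the matrix, its SVD and the bound $\delta$
are known exactly. The condition number is that of the constructed matrix. We do
not estimate the Lipschitz constant of the nonlinear map $u_\delta\mapsto z_\delta$.

\end{document}
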